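# A Trust Region Algorithm without Extrapolation that Is Nearly Optimal for Smooth Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone equations and variational inequalities whose Jacobian has a known Lipschitz constant $L$. We propose a deterministic trust region algorithm in which every step is a Newton step from the current iterate, with or without regularization. The model matrix is the Jacobian at an iterate or at a point between two earlier iterates. No extrapolation or extragradient step is used. If the map is strongly monotone with modulus $\alpha$ and the initial residual is $g_0$, the algorithm reaches the region of quadratic convergence in $\widetilde O((Lg_0/\alpha^2)^{2/5})$ evaluations. If the map is only monotone and a solution lies within a known distance $D$, we apply the algorithm to Tikhonov regularizations and obtain a residual $\varepsilon$ in $\widetilde O((LD^2/\varepsilon)^{2/5})$ evaluations. No deterministic second order method has a better exponent in the last bound. The logarithmic factors hidden by $\widetilde O$ are large.

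**Keywords:** trust region algorithm, regularized Newton method, monotone equations, worst-case complexity.

## 1 Introduction

Consider the problem

$$0\in\Phi(x):=F(x)+A(x). \tag{1.1}$$

Throughout the paper $A$ is a maximal monotone operator on $R^n$, and $F:R^n\to R^n$ has a Jacobian $J$. We assume that

$$b(x,y):=\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2,\qquad \|J(x)-J(y)\|\le L\|x-y\| \tag{1.2}$$

for all $x,y\in R^n$, where $\alpha\ge0$, $L>0$ and $\|\cdot\|$ is the 2-norm. The case $A=0$ is a system of equations, and a normal cone $A$ gives a variational inequality. We call any $r\in\Phi(x)$ a residual at $x$. An evaluation returns $F$ and $J$ at one point.

The classical way to globalize Newton's method is to compute a trial step $d$ from

$$0\in F(x)+Bd+d/\mu+A(x+d), \tag{1.3}$$

where $B$ is a Jacobian and $\mu>0$ controls the length of the step. The step is accepted or rejected, and $\mu$ is adjusted. For $A=0$ this is the regularized Newton method, or pseudo-transient continuation [9]. For general $A$ it is a regularized form of Josephy's method [8]. The matrix $B$ is often kept for several steps, see [5].

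Fan and Yuan [6] used the link between regularized steps and trust regions to motivate a radius proportional to the gradient norm. Their factor $\mu$ is enlarged after good steps and reduced after poor ones. They proved global and superlinear convergence for minimization. We ask how efficient such a loop can be in the worst case.

For convex minimization, regularized Newton and trust region methods find an $\varepsilon$-minimizer in $O(\varepsilon^{-1/2})$ iterations [11, 14]. For general monotone problems, the usual remedy for the missing objective function is to follow (1.3) by a projection or an extragradient step [15, 12]. The method of Monteiro and Svaiter [12] has the bound $O(\varepsilon^{-1})$ for the residual and $O(\varepsilon^{-2/3})$ for the ergodic gap. The exponent $4/7$ was obtained for convex-concave problems in [3]. The optimal exponent $2/5$ has been reached only recently [7, 16], by methods designed for that purpose. For example, the method of [7] evaluates the Jacobian at an auxiliary point formed by anchoring and extrapolation.

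We show that the accept-or-reject loop based on (1.3) already attains the exponent $2/5$. Two choices make this possible. The linearization error is tested in a norm given by the symmetric part of the Jacobian, and $B$ is taken at a selected point between earlier iterates. The proof rests on a rigidity property of monotone maps: along a nearly straight path with a nearly constant residual, the Jacobian is nearly constant in a relative sense. This holds over distances much longer than the Lipschitz condition would suggest.

Our result does not improve the oracle complexity of [7, 16]. What is new, to our knowledge, is that steps of the form (1.3) alone attain their exponent. When $\alpha=0$ we add a Tikhonov term to $F$. We have not optimized the logarithmic factors and make no claim of practical efficiency. We do not know whether the bound can be reached with $B=J(x)$ at every step.

Section 2 relates (1.3) to trust regions. Section 3 gives the algorithm and its global convergence, with the main estimate proved in Section 4. Section 5 contains the complexity bounds, the local convergence and a lower bound.

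## 2 The regularized Newton method and trust region

Every Jacobian $B$ of $F$ satisfies $a^TBa\ge0$. By Minty's theorem [10], (1.3) has a unique solution, and the resolvents $(I+\lambda\Phi)^{-1}$, $\lambda>0$, are single valued and defined everywhere.

Let $\Delta=\|d\|$. The vector $d/\mu$ is normal at $d$ to the ball of radius $\Delta$, so $d$ solves the linearized problem restricted to that ball. When $F=\nabla f$ and $A=0$, this is the usual trust region subproblem. Put

$$v=-d/\mu,\qquad e=F(x+d)-F(x)-Bd,\qquad\text{so that}\quad v+e\in\Phi(x+d). \tag{2.1}$$

Then $\Delta=\mu\|v\|$. This is the radius of [6] with the model residual $v$ in place of the gradient.

**Lemma 2.1.** *If $p^*\in\Phi(p)$, then $\|v\|\le\|p^*\|+\|F(x)+B(p-x)-F(p)\|+\|x-p\|/\mu$.*

*Proof.* Let $\tilde p=p^*+F(x)+B(p-x)-F(p)$. The graph of the linearized operator contains $(x+d,v)$ and $(p,\tilde p)$. Its monotonicity gives $\langle v-\tilde p,\,v-(x-p)/\mu\rangle\le0$. Hence $v$ lies in the ball whose diameter joins $\tilde p$ and $(x-p)/\mu$. □

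The following heuristic explains the exponent. Exact proximal steps $p_{k+1}=p_k-\mu p^*_{k+1}$, with $p_k^*\in\Phi(p_k)$, satisfy the classical inequality (see [1])

$$\|p^*_{k+1}-p^*_k\|^2\le\|p^*_k\|^2-\|p^*_{k+1}\|^2. \tag{2.2}$$

In $K$ steps from a residual of norm $g$, a typical step therefore leaves a straight line by only $\mu g/\sqrt K$. Linearization is reliable over distances $1/(L\mu)$. Equating these lengths and requiring $\alpha K\mu\approx1$ gives $K\approx(Lg/\alpha^2)^{2/5}$. The difficulty is that the step itself is $\sqrt K$ times longer than $1/(L\mu)$. The Lipschitz condition does not show that a Jacobian taken behind the iterate is of any use ahead of it.

## 3 The algorithm and global convergence

Given an upper bound $T$ for $\mu$, we define

$$\|a\|_x^2=a^TJ(x)a+\|a\|^2/T$$

and denote the dual norm by $\|\cdot\|_x^*$. Thus $\|a\|\le\sqrt T\|a\|_x$ and $\|e\|_x^*\le\sqrt T\|e\|$. The following algorithm is one stage of the method. Its aim is to halve the residual.

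**Algorithm 3.1.**

*Step 1.* Given $x$, $r\in\Phi(x)$ with $g=\|r\|>0$, and an integer $P\ge3$, set $K=2^P$, $m=P^{16}$ and $\delta=P^{-120}$. Define $T$ and $\theta$ by

$$LT^{3/2}\theta^{1/2}=\delta,\qquad PKm\,\theta=g^2T. \tag{3.1}$$

Set $\mu:=T$ and $B:=J(x)$.

*Step 2 (a round).* Repeat at most $m$ times: solve (1.3), and set $x:=x+d$ if

$$\|e\|^*_{x+d}\le\sqrt\theta. \tag{3.2}$$

If (3.2) fails, reject $d$ and end the round. The round is *successful* if $m$ steps are accepted.

*Step 3.* After a successful round, set $\mu:=\min\{2\mu,T\}$ and $B:=J(z)$, with $z$ given by Algorithm 3.2. Otherwise set $\mu:=\mu/2$ and $B:=J(x)$. If fewer than $K$ rounds have been made, go to Step 2.

*Step 4.* Solve (1.3) with $B=J(x)$ and $\mu=(Lg)^{-1/2}$. Return $x+d$ and the residual $v+e$.

**Algorithm 3.2.** *(Choice of the point $z$)*

*Step 1.* Let $x^1,\dots,x^m$ be the points accepted in the round. Choose $i\le m/3$ and $j\ge2m/3$ that minimize $b(x^i,x^j)$. Put $y(\tau)=x^i+\tau(x^j-x^i)$ and $\varphi(\tau)=\langle F(y(\tau)),x^j-x^i\rangle$.

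*Step 2.* Start from $I_0=[0,1]$. For $l=0,\dots,P-1$, divide $I_l$ into $P$ equal intervals and discard the two outer ones. Let $I_{l+1}$ be a remaining interval on which $\varphi$ increases least.

*Step 3.* Return $z=y(\bar\tau)$, where $\bar\tau$ is the midpoint of $I_P$.

A stage uses $O(Km)$ evaluations and subproblems. All constants in $O(\cdot)$ below are absolute. In this section and the next we assume $P\ge P_0$, where $P_0$ is a sufficiently large absolute constant. We write

$$M=P^{11}m^2=P^{43}.$$

For a fixed value of $\mu$ we may divide points by $\sqrt{\mu\theta}$ and residuals by $\sqrt{\theta/\mu}$. This divides $T$ and all step parameters by $\mu$, and it preserves (3.1) and (3.2). In these *units of $\mu$* we have $\mu=\theta=1$ and $LT^{3/2}=\delta$.

The test (3.2) resembles the natural monotonicity tests of [4]. It yields an inequality of the enlargement type studied in [2].

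**Lemma 3.1.** *If $x_+=x+d$ is accepted, then for all $y^*\in\Phi(y)$,*

$$\langle y^*-v,\,x_+-y\rangle\le\theta+\|x_+-y\|^2/T. \tag{3.3}$$

*Proof.* By (2.1) and the monotonicity of $A$, it suffices to show that

$$\psi(a):=\langle F(x_++a)-F(x_+)+e,\,a\rangle+\|a\|^2/T\ge-\theta .$$

If $\|a\|_{x_+}\le2\sqrt\theta$, then (1.2), (3.1) and (3.2) give $\psi(a)\ge\frac12\|a\|_{x_+}^2-\sqrt\theta\|a\|_{x_+}$. So $\psi\ge-\theta/2$ in this ball, and $\psi\ge0$ on its boundary. Since $\psi(ta)/t$ is nondecreasing in $t>0$, we also have $\psi\ge0$ outside the ball. □

Number the points accepted in the stage as $x_1,x_2,\dots$, with starting point $x_0$, so that $x_{k+1}=x_k-\mu_kv_k$. The next lemma shows that they follow a perturbed proximal sequence at every scale $s$.

**Lemma 3.2.** *For each $s\in(0,T/4]$ there are $p_k$, $p_k^*\in\Phi(p_k)$ and $w_k$, with $p_0=x_0$ and $p_0^*=r$, such that*

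$$\|x_k-p_k\|^2\le4s\theta,\qquad p_{k+1}=p_k-\mu_k(p^*_{k+1}+w_k),\qquad\|w_k\|^2\le4\theta/s, \tag{3.4}$$

$$\|p^*_{k+1}\|^2+\tfrac12\|p^*_{k+1}-p^*_k\|^2+2\alpha\mu_k\|p^*_{k+1}+w_k\|^2\le\|p_k^*\|^2+8\theta/s. \tag{3.5}$$

*Proof.* Write $\xi_k=x_k-p_k$, $\lambda=\min\{\mu_k,s\}$ and $\beta=1-\lambda/s$. Define the next pair by

$$p_{k+1}+\lambda p^*_{k+1}=x_{k+1}+\lambda v_k-\beta\xi_k .$$

Then $\xi_{k+1}-\beta\xi_k=\lambda(p^*_{k+1}-v_k)$. Take the inner product with $\xi_{k+1}$, and use (3.3) and $T\ge4s$. By induction,

$$\Big(1-\frac\lambda{2s}\Big)\|\xi_{k+1}\|^2\le\beta^2\|\xi_k\|^2+2\lambda\theta\le\Big(1-\frac\lambda{2s}\Big)4s\theta .$$

The equation in (3.4) holds with $w_k=-\xi_k/s$ if $\mu_k\le s$. Otherwise it holds with $w_k=-[(1-s/\mu_k)\xi_{k+1}+(s/\mu_k)\xi_k]/s$. This proves (3.4).

Put $u=p^*_{k+1}-p^*_k$. Monotonicity gives $-\langle u,p^*_{k+1}+w_k\rangle\ge\alpha\mu_k\|p^*_{k+1}+w_k\|^2$. Insert this in

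$$\|p_k^*\|^2-\|p^*_{k+1}\|^2=-2\langle u,p^*_{k+1}+w_k\rangle+2\langle u,w_k\rangle+\|u\|^2 .$$

Since $2\langle u,w_k\rangle\ge-\frac12\|u\|^2-2\|w_k\|^2$, we obtain (3.5). □

We call $(p_k,p_k^*)$ the *shadow of scale $s$*. By (3.1) and (3.5),

$$\|p_k^*\|^2\le g^2+8Km\theta/s=O(PKm\theta/s). \tag{3.6}$$

**Lemma 3.3.** *In every round $\mu\ge T/K^2$. Hence $\mu$ takes at most $2P+1$ values.*

*Proof.* By induction, a round with $\mu=T/K^2$ follows an unsuccessful round, so $B$ is the Jacobian at its starting point. It suffices to show that such a round is successful.

In units of $\mu$ we have $T=K^2$ and $L=\delta K^{-3}$. The shadow of scale 1 satisfies $\|x_k-p_k\|\le2$ and $\|p_k^*\|\le K$. Suppose that the previous steps of the round have length at most $2K$. Lemma 2.1 gives $\|d\|\le K+4LKm+2\le2K$. Therefore $\|e\|^*_{x+d}\le\sqrt T\cdot4LmK^2=4\delta m\le1$. □

We call a successful round *short* if $\mu\le T/(4M)$, and *long* otherwise. For a short round, let $(p,G)$ be the shadow of scale $M\mu$ at the start of the round. We work in units of $\mu$.

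**Definition 3.1.** *Let $W=6N^2/P$. A short round is $N$-flat if there are $t_+\ge Nm$, $t_-\le-Nm$ and vectors $\chi_\pm,u_\pm$ such that*

$$G+u_\pm\in\Phi(p-t_\pm G+\chi_\pm),\qquad\|\chi_\pm\|\le|t_\pm|\sqrt W,\qquad\|u_\pm\|^2\le W,\qquad|\langle u_\pm,G\rangle|\le W .$$

**Lemma 3.4.** *All but $O(K/P^2)$ short rounds are $N$-flat for both $N=24$ and $N=P^{44}$.*

*Proof.* Fix one value of $\mu$ and one of the two values of $N$. In units of $\mu$, put

$$\omega_k=\|p_k^*\|^2-\|p^*_{k+1}\|^2+16/M .$$

By (3.4) and (3.5), $\omega_k$ is an upper bound for each of $\frac12\|p^*_{k+1}-p_k^*\|^2$, $\|w_k\|^2$ and $\big|\|p_k^*\|^2-\|p^*_{k+1}\|^2\big|$. Moreover $\sum_k\omega_k=O(PKm/M)$.

Let $\nu=P^3N$. To each successful round with the given $\mu$ we attach two windows: the $\nu$ rounds before it, and the $\nu$ rounds beginning with it. We discard the round in the following three cases.

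1. A window extends beyond the stage. This discards at most $2\nu$ rounds.
2. The sum $\Omega$ of $\omega_k$ over the two windows exceeds $P^4\nu m/M$. Each step belongs to the windows of at most $2\nu$ rounds, so this discards $O(K/P^3)$ rounds.
3. A window contains fewer than $N$ successful rounds with the given $\mu$. In a group of $\nu$ consecutive rounds, only the first $N$ and the last $N$ such rounds can be affected. This discards at most $2N(K/\nu+1)$ rounds.

In total $O(K/P^3)$ rounds are discarded.

For any other round, take the shadow pairs at the far ends of its windows. Let $|t_\pm|$ be the sums of $\mu_k$ over the windows, so that $|t_\pm|\ge Nm$. Throughout the windows we have

$$\|p_k^*-G\|^2\le2\nu m\Omega,\qquad\big|\|p_k^*\|^2-\|G\|^2\big|\le\Omega,\qquad\|w_k\|^2\le\Omega .$$

Summing the equation in (3.4), we obtain the conditions of Definition 3.1 with $6\nu m\Omega\le6P^{10}N^2m^2/M=W$. Lemma 3.3 now gives the total count. □

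The main estimate of the paper is the following. We prove it in Section 4.

**Proposition 3.1.** *If a short round is $N$-flat for $N=24$ and $N=P^{44}$, then the next round is successful.*

**Theorem 3.1.** *Assume (1.2) with $\alpha>0$, and let $\kappa=Lg/\alpha^2$. If $P\ge P_0$ and*

$$K^{5/4}\ge4000\,P^{84}\sqrt\kappa, \tag{3.7}$$

*then Algorithm 3.1 returns a residual of norm at most $g/2$.*

*Proof.* By Lemma 3.3, $\mu$ cannot be halved, or doubled, more than $2P$ times in a row. So any $5P$ consecutive rounds contain either a long round or a short round followed by an unsuccessful one. The second event occurs $O(K/P^2)$ times, by Lemma 3.4 and Proposition 3.1. Hence there are at least $K/(10P)$ long rounds. From (3.1) we have $T\ge P^{-56}K^{1/4}(Lg)^{-1/2}$, and therefore

$$\alpha\sum_k\mu_k\ge\alpha\frac K{10P}\cdot\frac{mT}{4M}\ge\frac{K^{5/4}}{40P^{84}\sqrt\kappa}\ge100 .$$

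Now take the shadow of scale $T/4$. Since $2\|p^*_{k+1}+w_k\|^2\ge\|p^*_{k+1}\|^2-2\|w_k\|^2$, inequality (3.5) gives

$$\|p^*_{k+1}\|^2\le\|p_k^*\|^2/(1+\alpha\mu_k)+32\theta/T .$$

The last pair $(p,p^*)$ thus satisfies $\|p^*\|^2\le g^2/101+32g^2/P$ and $L\|x-p\|^2\le LT\theta\le\delta g$. In Step 4, Lemma 2.1 gives

$$\|v\|\le\|p^*\|+\delta g/2+\sqrt\delta\,g\le g/4 .$$

Finally $\|e\|\le L\mu^2\|v\|^2/2\le g/32$. □

## 4 The Jacobian along a flat path

In this section we fix a short round and use its units. Thus $\mu=\theta=1$, $T\ge4M$ and $LT^{3/2}=\delta$. We write $\rho_y(a)=F(y+a)-F(y)-J(y)a$, so that $\|\rho_y(a)\|\le L\|a\|^2/2$.

The first lemma bounds a second difference of $F$ by the scalars $b(\cdot,\cdot)$.

**Lemma 4.1.** *Let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$, and put*

$$\eta=\lambda_1y_1+\lambda_2y_2-y,\qquad Y=\lambda_1F(y_1)+\lambda_2F(y_2)-F(y).$$

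*Suppose that $0<R\le1/\delta$, $\|\eta\|\le R\sqrt T$ and $\lambda_1b(y_1,y)+\lambda_2b(y_2,y)\le R^2$. Then $\|Y+J(y)^T\eta\|_y^*\le3R$. If in addition $\lambda_1\lambda_2b(y_1,y_2)\le R^2$, then*

$$\|\eta\|_y\le4R,\qquad\|Y-J(y)\eta\|_y^*\le11R .$$

*Proof.* Let $\|w\|_y=R$. Expanding $\sum_i\lambda_ib(y_i,y+w)\ge0$, we get

$$\langle Y+J(y)^T\eta,w\rangle\le\sum_i\lambda_ib(y_i,y)+w^TJ(y)w+\langle\rho_y(w),w-\eta\rangle\le2R^2+\delta R^3 .$$

This proves the first claim. Next,

$$\langle Y,\eta\rangle=\sum_i\lambda_ib(y_i,y)-\lambda_1\lambda_2b(y_1,y_2)\ge-R^2 .$$

Hence $\|\eta\|_y^2\le3R\|\eta\|_y+2R^2$, which gives $\|\eta\|_y\le4R$. The last claim follows from $\|(J(y)+J(y)^T)\eta\|_y^*\le2\|\eta\|_y$. □

We apply this lemma at all scales. It shows that the Jacobian chosen by Algorithm 3.2 nearly satisfies a secant equation.

**Lemma 4.2.** *In Algorithm 3.2, let $h=x^j-x^i$, and suppose that $b(x^i,x^j)\le R^2$ with $0<R\le1/\delta$. Then*

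$$\|F(x^j)-F(x^i)-J(z)h\|_z^*\le O(P^2R)+\sqrt TL\|h\|^2P^{-P}.$$

*Proof.* The function $\varphi$ is nondecreasing. Its increase on $I_l$ is at most $(P-2)^{-l}R^2=O(P^{-l}R^2)$. Both endpoints of $I_l$ are at distance at least $P^{-l-1}$ from $\bar\tau$. Put $S(\tau)=(F(y(\tau))-F(z))/(\tau-\bar\tau)$.

Let $\tau_1=\bar\tau-\sigma_1$ and $\tau_2=\bar\tau+\sigma_2$ lie in $[0,1]$, with $\sigma_1,\sigma_2>0$. Set

$$\bar\sigma=\sigma_1\sigma_2/(\sigma_1+\sigma_2),\qquad\lambda_1=\bar\sigma/\sigma_1,\qquad\lambda_2=\bar\sigma/\sigma_2 . \tag{4.1}$$

Apply Lemma 4.1 to $y(\tau_1)$, $y(\tau_2)$ and the centre $z$. Here $\eta=0$ and $Y=\bar\sigma(S(\tau_2)-S(\tau_1))$. The weighted sum of the two values of $b$ equals $\bar\sigma(\varphi(\tau_2)-\varphi(\tau_1))\le R^2$. Thus

$$\|S(\tau_2)-S(\tau_1)\|_z^*\le3\sqrt{(\varphi(\tau_2)-\varphi(\tau_1))/\bar\sigma}.$$

This bound is $O(PR)$ when $\tau_2$ is the right endpoint of $I_l$ and $\tau_1$ is the left endpoint of $I_l$ or $I_{l+1}$. By summation, the values of $S$ at all the endpoints differ by $O(P^2R)$.

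At the endpoints of $I_P$ we have $\|S-J(z)h\|\le L\|h\|^2P^{-P}$. Since $F(x^j)-F(x^i)$ is a convex combination of $S(0)$ and $S(1)$, the lemma follows. □

We now define a reference path by exact proximal steps. Put $q(0)=p$ and $q^*(0)=G$. For integers $0\le i<3m$ and $t\in(i,i+1]$, let

$$q(t)=q(i)-(t-i)q^*(t),\qquad q^*(t)\in\Phi(q(t)).$$

We write $q^*(t)=G+u(t)$ and $q(t)=p-tG+\chi(t)$.

**Lemma 4.3.** *Suppose that the round is $N$-flat with $N\ge24$. Then on $[0,3m]$,*

$$\|u(t)\|^2+|\langle u(t),G\rangle|=O(W). \tag{4.2}$$

*Moreover, let $q=q(t)$ and $q'=q(t')$, and suppose that $\|a\|_q,\|a'\|_{q'}\le R\le1/\delta$. Then*

$$0\le b(q+a,q'+a')\le2\langle J(q)a-J(q')a',\,a-a'\rangle+O(mW+R^2/N+\delta R^3). \tag{4.3}$$

*Proof.* Let $U=\sup_t\|u(t)\|$, so that $\|\chi(t)\|\le tU$. By (2.2), $\|q^*(t)\|\le\|G\|$. Combine this with monotonicity between $q(t)$ and the forward point of Definition 3.1:

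$$\tfrac12\|u(t)\|^2\le-\langle u(t),G\rangle\le W+(U+\sqrt W)\frac{tU+t_+\sqrt W}{t_+-t}.$$

Since $t\le t_+/8$, the coefficient of $U^2$ on the right is at most $1/7$. This proves (4.2).

Let $p_\pm=p-t_\pm G+\chi_\pm$. Because $A$ is monotone, $b(y,y')$ is at most the corresponding inner product formed with residuals of $\Phi$. Hence (4.2) gives

$$\begin{aligned}q-p_\pm&=(t_\pm-t)(G+O(\sqrt W)),&\qquad b(q,p_\pm)&=O(|t_\pm|W),\\ q-q'&=(t'-t)G+O(m\sqrt W),&\qquad b(q,q')&=O(mW).\end{aligned} \tag{4.4}$$

If $t$ and $t'$ are integers, $m$ can be replaced by $|t-t'|$ in the second line.

Put $\bar\rho=(\rho_q(a)+\rho_q(-a))/2$, and note that $\|\bar\rho\|^2\le\delta R^3/T$. When we average $b(q+a,p_\pm)$ and $b(q-a,p_\pm)$, the terms linear in $a$ cancel. We obtain

$$0\le b(q,p_\pm)+\langle\bar\rho,q-p_\pm\rangle+2R^2 .$$

The two signs bound $\langle\bar\rho,G\rangle$ from opposite sides, and (4.4) yields

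$$|\langle\bar\rho,G\rangle|=O\big(W+\delta R^3/T+R^2/(Nm)\big). \tag{4.5}$$

The same holds for the vector $\bar\rho'$ formed from $q'$ and $a'$. The average of the nonnegative numbers $b(q+a,q'+a')$ and $b(q-a,q'-a')$ equals

$$b(q,q')+\langle\bar\rho-\bar\rho',q-q'\rangle+\langle J(q)a-J(q')a',a-a'\rangle+O(\delta R^3).$$

Now (4.4), (4.5) and $m\le T$ give (4.3). □

The next lemma is the rigidity property mentioned in Section 1. It does not involve the length of the path.

**Lemma 4.4.** *Suppose that the round is $P^{44}$-flat. Let $y$ and $y'$ be within distance $O(\sqrt M)$ of the path $q([0,3m])$. Then for all $a$,*

$$\|a\|_{y'}=O(\|a\|_y),\qquad\|(J(y')-J(y))a\|_y^*=O(P^{-22}\|a\|_y).$$

*Proof.* First let $y=q$ and $y'=q'$ lie on the path. Apply (4.3) with $N=P^{44}$ and $R=P^{74}$. The error term is $O(\gamma R^2)$, where $\gamma=P^{-44}$. By homogeneity, for all $a$ and $a'$,

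$$\langle J(q)a-J(q')a',a-a'\rangle\ge-O(\gamma)\big(\|a\|_q^2+\|a'\|_{q'}^2\big).$$

Take $a'=a/2$ and add $\|a\|^2/(4T)$ to the left side, which becomes $\frac12\|a\|_q^2-\frac14\|a\|_{q'}^2$. This gives the first claim. Taking $a'=a+w$ gives

$$\langle(J(q')-J(q))a,w\rangle\ge-O\big(\gamma\|a\|_q^2+\|w\|_q^2\big).$$

The second claim follows on letting $w$ range over $\|w\|_q=\sqrt\gamma\|a\|_q$.

Finally, moving a point by $O(\sqrt M)$ changes its Jacobian by $O(L\sqrt M)=O(\delta/T)$ in the 2-norm. This affects neither estimate. □

*Proof of Proposition 3.1.* The next round has $\mu=2$ and $B=J(z)$. We label the iterates of the two rounds by the sum of the step parameters used so far. They are $x^0,x^1,\dots,x^m$ and then $x^{m+2},x^{m+4},\dots$, as long as steps are accepted. Put $a^i=x^i-q(i)$. From now on we use Lemma 4.3 with $N=24$, so that $W=O(1/P)$.

**(a) The iterates stay near the path.** Consider an accepted step from $x^i$ to $x^j$, where $j-i=\ell\in\{1,2\}$. Then

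$$a^j-a^i=\ell(q^*(j)-v)+\zeta,$$

where $\zeta=0$ if $\ell=1$, and $\zeta=u(i+1)-u(j)=O(1)$ if $\ell=2$. Lemma 3.1 with $y=q(j)$ gives

$$(1-2/T)\|a^j\|^2\le2+\|a^j\|\,\|a^i+\zeta\| .$$

So $\|a^j\|\le(1+O(1/T))\|a^i\|+O(1)$. Since $\|a^0\|\le2\sqrt M$ and $m\le\sqrt M$, we have $\|a^j\|=O(\sqrt M)$ in both rounds.

It follows that $b(x^j,q(j))=\|a^j\|_{x^j}^2+O(1)$. On the other hand, by (3.2),

$$b(x^j,q(j))\le\langle v+e-q^*(j),a^j\rangle\le\|a^j\|_{x^j}+\langle a^i+\zeta-a^j,a^j\rangle/\ell .$$

Hence $\|a^j\|_{x^j}^2\le(\|a^i+\zeta\|^2-\|a^j\|^2)/\ell+O(1)$.

By (4.4), the point $z$ is also within $O(\sqrt M)$ of the path. By Lemma 4.4 we may therefore use the norm at $z$ throughout. We conclude that

$$\|a^j\|^2+\|a^j\|_z^2=O(M)\quad(j\ge1),\qquad\sum_{j=1}^m\|a^j\|_z^2=O(M). \tag{4.6}$$

**(b) The chord.** Put $c(y)=F(y)-By$. If $\|a\|^2+\|a\|_z^2=O(M)$, then Lemma 4.4 gives

$$\|c(q(i)+a)-c(q(i))\|_z^*=O(P^{-22}\sqrt M+\delta)=O(P^{-1/2}). \tag{4.7}$$

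By (4.6), there are $1\le i\le m/3$ and $2m/3\le j\le m$ with $\|a^i\|_z^2+\|a^j\|_z^2=O(M/m)$. For this pair, (4.3) and Lemma 4.4 give $b(x^i,x^j)=O(M/m)$. The same bound therefore holds for the minimizing pair $(i_0,j_0)$ of Algorithm 3.2.

By (3.6) we have $\|G\|^2\le K$, so $\|x^{j_0}-x^{i_0}\|^2=O(m^2K)$. The last term in Lemma 4.2 is thus at most 1. That lemma gives

$$\|c(x^{j_0})-c(x^{i_0})\|_z^*=O(P^2\sqrt{M/m})=O(mP^{-1/2}).$$

For integers $i<j$, write $c[i,j]=(c(q(j))-c(q(i)))/(j-i)$. Since $j_0-i_0\ge m/3$, (4.7) shows that

$$\|c[i_0,j_0]\|_z^*=O(P^{-1/2}). \tag{4.8}$$

**(c) The slopes ahead of the chord.** Let $i<j<l$ be integers in $[0,3m]$. Apply Lemma 4.1 to $q(i)$, $q(l)$ and the centre $q(j)$, using the weights (4.1) with $\sigma_1=j-i$ and $\sigma_2=l-j$. By the integer form of (4.4), all its hypotheses hold with $R^2=O(\bar\sigma W)$.

We have $Y-B\eta=\bar\sigma(c[j,l]-c[i,j])$ and $\bar\sigma\ge1/2$. Lemmas 4.1 and 4.4 therefore give

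$$\|c[j,l]-c[i,j]\|_z^*=O(R/\bar\sigma)=O(P^{-1/2}).$$

We use this at most twice, starting from (4.8), and obtain

$$\|c(q(i+2))-c(q(i))\|_z^*=O(P^{-1/2}),\qquad m\le i\le3m-2. \tag{4.9}$$

**(d) The trial step.** Consider any trial step $d$ of the second round, taken from $x^i$, and write $x^i+d=q(i+2)+a'$. The monotonicity of $A$ gives

$$\langle F(x^i)+Bd+d/2+q^*(i+2)-F(q(i+2)),\,a'\rangle\le0 .$$

In this inequality,

$$F(x^i)+Bd-F(q(i+2))=Ba'+c(x^i)-c(q(i+2)),\qquad d/2+q^*(i+2)=(a'-a^i)/2+O(1).$$

By (4.6), (4.7) and (4.9), it follows that

$$\|a'\|_z^2+\tfrac14\|a'\|^2\le O(1)\|a'\|_z+O(\sqrt M)\|a'\| .$$

Thus $\|a'\|^2+\|a'\|_z^2=O(M)$, and (4.7) applies to $a'$ as well. Since $e=c(x^i+d)-c(x^i)$, we obtain from (4.7), (4.9) and Lemma 4.4 that

$$\|e\|^*_{x^i+d}=O(P^{-1/2})\le1 .$$

So every trial step of the round is accepted. □

## 5 Complexity and local convergence

The complete method repeats the following iteration. It does not use $\alpha$ or $P_0$.

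**Algorithm 5.1.** *(Outer iteration)*

*Step 1.* Given $x$ and $r\in\Phi(x)$, stop if $r=0$. Otherwise compute the Newton step, which is (1.3) with $B=J(x)$ and without the term $d/\mu$. If its residual $e$ satisfies $\|e\|\le\|r\|/2$, return $x+d$ and $e$.

*Step 2.* For $P=3,4,\dots$, run Algorithm 3.1 from $(x,r)$. Return the first output whose residual has norm at most $\|r\|/2$.

**Theorem 5.1.** *Assume (1.2) with $\alpha>0$. Let $g_k$ be the norm of the residual after $k$ outer iterations, and let $\kappa=Lg_0/\alpha^2$. After*

$$O\big(\kappa^{2/5}\log^{84}(2+\kappa)\big)$$

*evaluations and subproblems we have $Lg_k\le\alpha^2$. From then on each outer iteration is a single Newton step, and*

$$g_{k+1}\le\frac L{2\alpha^2}g_k^2 .$$

*Proof.* Let $\kappa_k=Lg_k/\alpha^2$. The linearized operator is strongly monotone with modulus $\alpha$. Hence the Newton step satisfies $\|d\|\le g_k/\alpha$ and $\|e\|\le\kappa_kg_k/2$. This proves the local statement.

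Suppose that $\kappa_k>1$. The least $P\ge P_0$ that satisfies (3.7) has $P=O(\log(2+\kappa_k))$ and $2^P=O(P^{68}\kappa_k^{2/5})$. By Theorem 3.1, the outer iteration costs

$$O(2^PP^{16})=O\big(\kappa_k^{2/5}\log^{84}(2+\kappa_k)\big). \tag{5.1}$$

Since $\kappa_k\le2^{-k}\kappa$, summation completes the proof. □

**Theorem 5.2.** *Assume (1.2) with $\alpha=0$. Suppose that we are given $x_0$, a residual at $x_0$ of norm $g_0$, and a number $D>0$ such that (1.1) has a solution within distance $D$ of $x_0$. Let $0<\varepsilon<g_0$ and $Q=LD^2/\varepsilon$. Apply Algorithm 5.1 twice to each of the operators*

$$\Phi_j(x)=F(x)+\alpha_j(x-x_0)+A(x),\qquad\alpha_j=2^{-j}g_0/D,\qquad j=1,2,\dots,$$

*always starting from the latest point. Stop after the first $j$ with $3\alpha_jD\le\varepsilon$. The result is a point with a residual for (1.1) of norm at most $\varepsilon$. The number of evaluations and subproblems is*

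$$O\big(Q^{2/5}\log^{84}(2+Q)+\log(2+g_0/\varepsilon)\big).$$

*Proof.* We show by induction that the work on $\Phi_j$ ends at a point $x$ with a residual for $\Phi_j$ of norm at most $\alpha_jD$. For $j=0$ this holds at $x_0$.

Suppose that it holds for $j$. By monotonicity, the zero of $\Phi_j$ is within distance $D$ of $x_0$. By strong monotonicity, it is within distance $D$ of $x$. Hence $\|x-x_0\|\le2D$. Changing the Tikhonov term gives a residual at $x$ of norm at most $3\alpha_jD$ for $\Phi$, and of norm at most $4\alpha_{j+1}D$ for $\Phi_{j+1}$. Two outer iterations reduce the latter to $\alpha_{j+1}D$. This completes the induction and justifies the stopping rule.

The outer iterations for $\Phi_j$ have $\kappa\le4LD/\alpha_j\le24Q$. Each costs $O(1)$ if $\kappa\le1$, and is bounded by (5.1) otherwise. The numbers $4LD/\alpha_j$ form a geometric sequence, so summation gives the result. □

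Lower bounds with the exponent $2/5$ are known, see [16] and the references there. For completeness we prove one for unconstrained equations, by the resisting oracle technique of [13].

**Proposition 5.1.** *Let $N\ge2$, and consider any deterministic method that evaluates $F$ and $J$ at points $x_1=0,x_2,\dots,x_N$ of $R^{2N}$. There is a map $F$ that satisfies (1.2) with $\alpha=0$ and $L=1$, has a zero of norm at most $D=N^{3/2}$, and satisfies*

$$\|F(x_k)\|\ge LD^2/(2N^{5/2}),\qquad k=1,\dots,N .$$

*Proof.* Define $\sigma$ by $\sigma(0)=0$ and $\sigma'(t)=\min\{|t|,1\}$, so that $|t-\sigma(t)|\le1/2$. For orthonormal vectors $u_1,\dots,u_N$, put $t_i=\langle u_i,x\rangle$ and

$$F(x)=x-Nu_1-\sum_{i<N}\sigma(t_i)u_{i+1}.$$

This is the identity minus a nonexpansive map, so it is monotone. Its Jacobian has Lipschitz constant 1. It has a zero in the span of the $u_i$, given by $t_1=N$ and $t_{i+1}=\sigma(t_i)\in[0,N]$.

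Once $x_k$ is known, choose $u_k$ orthogonal to $x_1,\dots,x_k$ and $u_1,\dots,u_{k-1}$. Since $\sigma(0)=\sigma'(0)=0$, the values $F(x_k)$ and $J(x_k)$ do not depend on the later vectors. So the answers are consistent with the final map. At every $x_k$ we have $t_N=0$, and therefore

$$\sum_{i=1}^N\langle u_i,F(x_k)\rangle=-N+\sum_{i<N}(t_i-\sigma(t_i))\le-N/2 .$$

Hence $\|F(x_k)\|\ge\sqrt N/2$. □

Thus, among bounds that do not depend on the dimension, the dependence on $Q$ in Theorem 5.2 is optimal for deterministic methods up to the logarithmic factor.
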